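# The Critical Step Size of a Viscosity Forward–Backward Algorithm for Lipschitz Accretive Operators in Real $L^p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the steps $\rho_n$ of the viscosity forward–backward algorithm may be, relative to the viscosity weights $\alpha_n$, when the forward operator is not inverse-strongly accretive. Let $A$ be Lipschitz and accretive on a real space $L^p$, $2<p<\infty$, let $M$ be $m$-accretive and pointwise monotone, and suppose that $A+M$ has a zero. For slowly varying parameters with $\sum\alpha_n=\infty$, we prove strong convergence to a zero when $\alpha_n=o(\rho_n)$ and $\rho_n^{2p}=o(\alpha_n)$. The classical requirement is $\rho_n^2=o(\alpha_n)$. On $L^p(\mathbb R)$, our two conditions are also necessary for power-law parameters with $n\alpha_n\to\infty$. The proof rests on a decay estimate for the nonlinear semigroup generated by $-(A+M)$, with the optimal exponent $(p-1)/(2p-1)$. We give applications to convex feasibility problems and pseudocontractive mappings.

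## 1. Introduction

Throughout, $E$ is the **real** space $L^p$ over a $\sigma$-finite measure space, with $2<p<\infty$. It is uniformly convex and 2-uniformly smooth. Writing $j_r(t)=|t|^{r-2}t$, its normalized duality mapping is $Jx=\|x\|^{2-p}j_p(x)$. We put
$$p'=\frac p{p-1},\qquad \sigma=\frac1{p'+1}=\frac{p-1}{2p-1},\qquad\text{so that}\quad 1-2\sigma=\frac1{2p-1}.$$

An operator $M:E\to2^E$ with domain $D(M)$ is called

1. *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Mx$ and $v\in My$;
2. *$\lambda$-inverse-strongly accretive*, where $\lambda>0$, if this pairing is always at least $\lambda\|u-v\|^2$;
3. *$m$-accretive* if it is accretive and its resolvents $J_{M,\rho}=(I+\rho M)^{-1}$, $\rho>0$, are defined on all of $E$.

**Definition 1.1.** An $m$-accretive operator $M$ is *local* if $(u-v)(x-y)\ge0$ almost everywhere whenever $u\in Mx$ and $v\in My$.

Examples are $M=0$, superposition operators of maximal monotone graphs in $\mathbb R^2$ through the origin, and pointwise normal cones of order intervals.

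Bakushinskii and Polyak [2] and Bruck [5] approximated zeros of monotone operators in Hilbert spaces by regularized forward steps, of which the simplest form is
$$x_{n+1}=x_n-\rho_nAx_n-\alpha_n(x_n-u).\tag{1.1}$$
Chidume and Zegeye [6] proved strong convergence of (1.1) for Lipschitz accretive operators in a class of Banach spaces containing $L^p$. Besides $\sum\alpha_n=\infty$ and slow variation of $\alpha_n/\rho_n$, they assumed
$$\alpha_n/\rho_n\to0,\qquad \rho_n^2/\alpha_n\to0.\tag{1.2}$$

For an inverse-strongly accretive operator, small forward steps are nonexpansive, so the steps need not vanish; see Aoyama, Iiduka and Takahashi [1]. For two such operators $A$ and $B$, Witthayarat, Cho and Kumam [13] studied the algorithm
$$\begin{aligned}y_n&=\delta_nJ_{M_1,\rho_1}(x_n-\rho_1Bx_n)+(1-\delta_n)J_{M_2,\rho_2}(x_n-\rho_2Ax_n),\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\end{aligned}\tag{1.3}$$
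where $f$ is a contraction. Their theorem gives strong convergence to a common zero in uniformly convex, 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping.

In Hilbert spaces, plane rotations explain the need for either (1.2) or inverse-strong accretivity. Other norms behave differently. Glück [9] proved that eventually norm continuous linear contraction semigroups on real $L^p$, $p\ne1,2,\infty$, converge strongly. Duvall and Sontag [8] obtained related results for nonlinear flows in finite dimensions. Davydov et al. [7] showed that small constant forward steps converge for Lipschitz accretive operators in finite-dimensional weighted $\ell^1$ and $\ell^\infty$ norms.

These results suggest asking how large the steps in (1.3) can be in $L^p$ if the forward operator is only Lipschitz and accretive. We let the two pairs of operators coincide and allow the step to vary:
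$$x_1\in E,\qquad y_n=J_{M,\rho_n}(x_n-\rho_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n.\tag{1.4}$$
For everywhere defined $A$, local $M$ and slowly varying parameters, we show that **the exponent $2$ in (1.2) can be replaced by $2p$** (Theorem 3.6). This exponent is exact. If $\alpha_n=\alpha_1n^{-\eta}$ and $\rho_n=\rho_1n^{-\theta}$, with $0<\eta<1$ and $\theta>0$, then (1.4) converges to a solution of every solvable problem of this kind on $L^p(\mathbb R)$ if and only if
$$\frac{\eta}{2p}<\theta<\eta$$
(Theorem 3.8). The main tool is Theorem 3.3, a nonlinear and quantitative counterpart of the asymptotic regularity underlying [9].

## 2. Preliminaries

The letter $C$ denotes positive constants that depend only on the exponent of the space, unless stated otherwise. Absolute values of functions are pointwise. We shall use four known results.

**Lemma 2.1** (see [14]). *For all $x,y\in E$,*
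$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2,\qquad \|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.$$

**Lemma 2.2** (see [15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+c_nb_n$, where $c_n\in(0,1)$, $\sum c_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (see [12, 15]). *Let $G:E\to E$ be nonexpansive with fixed point set $\Omega\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q_\Omega$ of $E$ onto $\Omega$. If $\{x_n\}$ is bounded and $x_n-Gx_n\to0$, then*
$$\limsup_{n\to\infty}\langle u-Q_\Omega u,J(x_n-Q_\Omega u)\rangle\le0\qquad(u\in E).$$

**Lemma 2.4** (see [3, 4]). *Let $A:E\to E$ be Lipschitz and accretive, and let $M$ be $m$-accretive. Then $F=A+M$ is $m$-accretive, and $-F$ generates a semigroup $S(t)$ of nonexpansive mappings leaving $D(M)$ invariant. Put $d(x)=\operatorname{dist}(0,Fx)$, and let $y(t)=S(t)x$ with $x\in D(M)$.*

1. *We have $-y'(t)\in Fy(t)$ for almost every $t$. The function $d(y(t))$ is nonincreasing and equals $\lim_{s\downarrow0}\|y(t+s)-y(t)\|/s$. Also, $\|y(t+s)-y(t)\|\le s\,d(y(t))$.*
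2. *If the resolvents of everywhere defined $m$-accretive operators $F_\lambda$ converge pointwise to those of $F$, then their semigroups satisfy $S_\lambda(t)x\to S(t)x$.*

We also need a smoothing procedure. Given finitely many disjoint sets of finite positive measure, let $P$ average a function over each set and put it equal to zero elsewhere. Then $P$ is a norm-one projection onto a finite-dimensional $L^p$ space, and
$$\int (Pu)\,j_p(x)=\int u\,j_p(x)\qquad(u\in E,\ x\in PE).$$
Such projections approximate the identity uniformly on any given compact set. If $A$ is accretive and 1-Lipschitz, then so is $PA$ on $PE$. So is its convolution with a smooth probability density supported in the $\varepsilon$-ball of $PE$, which differs from $PA$ by at most $\varepsilon$. We call this convolution a *smooth approximation* of $A$.

## 3. Main Results

We begin with two inequalities for accretive operators. The first is related in spirit to the positivity of the numerical index of real $L^r$, proved in [11].

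**Lemma 3.1.** *Let $1<r<\infty$, $r\ne2$. There are $K\ge1$ and $C$, depending only on $r$, such that every accretive linear operator $B$ on real $L^r$ with $\|B\|\le1$ satisfies*
$$\int_{\{|Bx|>K|x|\}}|Bx|^r\le C\int Bx\,j_r(x).\tag{3.1}$$
*If $A:E\to E$ is accretive and 1-Lipschitz, then, with the constants for $r=p$,*
$$\big\|(|Ax-Az|-K|x-z|)_+\big\|^p\le C\int(Ax-Az)\,j_p(x-z).\tag{3.2}$$

*Proof.* Let a random variable $\zeta$ take the values $2\varepsilon$ and $-\varepsilon$ with probabilities $1/3$ and $2/3$. Then $\mathbb E\zeta=0$ and $\mathbb Ej_r(\zeta)=j_r(\varepsilon)(2^{r-1}-2)/3$. Since $r\ne2$, a small $\varepsilon$ of suitable sign gives
$$\mathbb Ej_r(\zeta)=-4a<0,\qquad \mathbb E|\zeta|^r<a.$$
By continuity, there is $K\ge1$ such that, for $|\lambda|\le1/K$,
$$\mathbb Ej_r(\lambda+\zeta)-j_r(\lambda)\le-3a,\qquad |\mathbb E[\zeta j_r(\lambda+\zeta)]|\le2a.$$
Put $D=\{|Bx|>K|x|\}$ and $y=1_DBx$. On $D$ we have $x=\lambda y$ for a function $\lambda$ with $|\lambda|\le1/K$. Accretivity and Hölder's inequality give
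$$\begin{aligned}0&\le\mathbb E\int B(x+\zeta y)\,j_r(x+\zeta y)\\&=\int Bx\,j_r(x)+\int_D|y|^r\big(\mathbb Ej_r(\lambda+\zeta)-j_r(\lambda)\big)+\int_DBy\,j_r(y)\,\mathbb E[\zeta j_r(\lambda+\zeta)]\\&\le\int Bx\,j_r(x)-a\|y\|_r^r.\end{aligned}$$
This proves (3.1).

For smooth $A$ in finite dimensions, (3.2) follows by applying (3.1) to $B=\int_0^1A'(z+s(x-z))\,ds$ and the vector $x-z$. Smooth approximation gives the general case. ∎

**Lemma 3.2.** *Let $B$ be an accretive linear operator on $E$ with $\|B\|\le1$. For $u,v\in E$ and $R=(u^2+v^2)^{1/2}$,*
$$\int R^{p-2}|uBv-vBu|\le C\|R\|^{p(1-\sigma)}\Big(\int R^{p-2}(uBu+vBv)\Big)^{\sigma}.$$

*Proof.* For complex numbers $a,b$ we have
$$\int_0^{2\pi}\operatorname{Re}(e^{i\omega}b)\,j_r(\operatorname{Re}(e^{i\omega}a))\,d\omega=c_r|a|^{r-2}\operatorname{Re}(\bar ab),\qquad c_r>0.\tag{3.3}$$
It follows that the complex extension of $B$ is accretive and has norm at most 1. The adjoint $B^*$ is accretive on $L^{p'}$, because $j_p$ and $j_{p'}$ are mutually inverse.

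Assume $\|R\|=1$. Put $\varphi=u+iv$, $\psi=R^{p-2}\varphi$ and
$$\delta=\operatorname{Re}\int\bar\psi B\varphi=\operatorname{Re}\int\bar\varphi B^*\psi\in[0,1].$$
We must prove that $\int|\operatorname{Im}(\bar\psi B\varphi)|\le C\delta^\sigma$.

Where $\psi\ne0$, write $B^*\psi=(m+i\nu)\psi$ with real functions $m,\nu$. For $x=\operatorname{Re}(e^{i\omega}\psi)$ and $\tau=\omega+\arg\psi$,
$$x=|\psi|\cos\tau,\qquad B^*x=|\psi|(m\cos\tau-\nu\sin\tau).$$
At a point where $\nu\ne0$, consider the two intervals of length $\min(1,|\nu|)/(2K)$ adjacent to $\tau=\pi/2$. On one of them, $m\cos\tau$ and $-\nu\sin\tau$ do not have opposite signs, so that
$$|m\cos\tau-\nu\sin\tau|>|\nu|/2\ge K|\cos\tau|.$$
Apply (3.1) to $B^*$ with $r=p'$, integrate over $\omega$, and use (3.3). Since $|\psi|^{p'}=R^p$, we get
$$\int R^p|\nu|^{p'}\min(1,|\nu|)\le C\delta.$$
Splitting at $|\nu|=1$ and using Hölder's inequality for the probability density $R^p$ gives
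$$\int|\operatorname{Im}(\bar\varphi B^*\psi)|=\int R^p|\nu|\le(C\delta)^\sigma+C\delta.\tag{3.4}$$

Next, let $s$ be a measurable function with values $\pm1$, and let $t\in\mathbb R$. Since $|1+its|$ is constant, accretivity at $(1+its)\varphi$ yields
$$0\le\delta+t\int s\big[\operatorname{Im}(\bar\psi B\varphi)+\operatorname{Im}(\bar\varphi B^*\psi)\big]+t^2.$$
Optimizing over $s$ and $t$, we see that the bracket has $L^1$ norm at most $2\sqrt\delta$. Together with (3.4) and $\sigma<1/2$, this proves the lemma. ∎

We can now estimate the speed of the semigroup in Lemma 2.4.

**Theorem 3.3.** *Let $A:E\to E$ be accretive and $L$-Lipschitz, and let $M$ be local. For $x,z\in D(M)$ and $t>0$,*
$$d(S(t)x)\le d(z)+C\|x-z\|\big(t^{-1}+L^{1-\sigma}t^{-\sigma}\big),\tag{3.5}$$
*where $C$ depends only on $p$. In particular, if $A+M$ has a zero, then $d(S(t)x)=O(t^{-(p-1)/(2p-1)})$.*

*Proof.* By rescaling time, we may take $L=1$. Put $\omega(t)=t^{-1}+t^{-\sigma}$. The case $x=z$ is contained in Lemma 2.4, so let $\ell=\|x-z\|>0$.

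*Step 1. The smooth finite-dimensional case.* Suppose that $E$ is finite-dimensional, that $A$ and $M$ are smooth and Lipschitz, and that each derivative $M'(y)$ is multiplication by a nonnegative function. For $0\le s\le1$, put
$$y(s,t)=S(t)(z+s(x-z)),\qquad u=\partial_sy,\qquad v=\partial_ty,\qquad B=A'(y).$$
Both $u$ and $v$ solve $\partial_tw=-(B+M'(y))w$. Thus $\|u\|\le\ell$, and $\|v\|$ is nonincreasing in $t$.

The terms containing $M'(y)$ cancel in $u\,\partial_tv-v\,\partial_tu$. Since $\partial_tu=\partial_sv$, we obtain
$$\partial_s\|v\|^p=\partial_t\int u\,j_p(v)+(p-1)\int|v|^{p-2}(uBv-vBu).\tag{3.6}$$

Let $V(t)=\max_s\|v(s,t)\|$. Fix $T>0$ with $V=V(T)>0$, and put
$$\lambda=V/\ell,\qquad R=(\lambda^2u^2+v^2)^{1/2},\qquad D=\int R^{p-2}(\lambda^2uBu+vBv).$$
For $t\ge T$ we have $\|R\|\le2V$ and $\partial_t\|R\|^p\le-pD$. Hence $\int_T^{2T}D\,dt\le(2V)^p$. As $|v|\le R$ and $p>2$, Lemma 3.2 and Hölder's inequality in $t$ give
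$$\lambda\int_T^{2T}\!\!\int|v|^{p-2}|uBv-vBu|\,dt\le CV^pT^{1-\sigma}.$$
Integrate (3.6) over $[0,s]\times[T,2T]$ and divide by $T$. Since $\|v(0,t)\|\le b:=d(z)$,
$$V(2T)^p\le b^p+C_0\,\ell\,\omega(T)V(T)^{p-1},\tag{3.7}$$
where $C_0$ depends only on $p$. This also holds if $V(T)=0$.

Let $C_1=2^pC_0$. The inequality $V(T)\le b+C_1\ell\omega(T)$ holds for all small $T$, since $V$ is bounded. Suppose it holds at $T$, and put $e=\ell\omega(2T)$. As $\ell\omega(T)\le2e$, (3.7) gives
$$V(2T)^p\le b^p+C_1e\,(b+C_1e)^{p-1}\le(b+C_1e)^p.$$
So it holds at $2T$, and therefore for every $T>0$. This proves (3.5) in the present case.

*Step 2. Yosida approximations.* Return to general $E$, $A$ and $M$, and put $M_\lambda=(I-J_{M,\lambda})/\lambda$. By locality, for any $x',x''\in E$,
$$M_\lambda x'-M_\lambda x''=c\,(x'-x'')$$
with a function $0\le c\le1/\lambda$. This property is preserved by projection onto $PE$ and by convolution. Consequently, the derivatives of smooth approximations of $M_\lambda$ are nonnegative multiplication operators, and Step 1 applies to smooth approximations of $F_\lambda=A+M_\lambda$.

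The operator $F_\lambda$ is Lipschitz, and its trajectories over bounded time intervals are compact. By Gronwall's inequality, they are uniform limits of trajectories of smooth approximations. Hence (3.5) holds for $F_\lambda$, with the same constant.

*Step 3. Passage to the limit.* For $m\in Mz$, put $z_\lambda=z+\lambda m$. Then $M_\lambda z_\lambda=m$, so $z_\lambda\to z$ and $F_\lambda z_\lambda\to Az+m$ as $\lambda\to0$. This applies at every point of the graph of $F$. Since resolvents are nonexpansive, those of $F_\lambda$ converge to those of $F$. By Step 2,
$$\|S_\lambda(t+s)x-S_\lambda(t)x\|\le s\big(\|F_\lambda z_\lambda\|+C\|x-z_\lambda\|\omega(t)\big).$$
Let $\lambda\to0$ using Lemma 2.4, divide by $s$, let $s\to0$, and take the infimum over $m$. ∎

The next two lemmas connect the algorithm with the semigroup. In both, $A$ is accretive and 1-Lipschitz, $M$ is local, and $F=A+M$.

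**Lemma 3.4.** *Let $0<\rho\le1$, $x\in E$ and $w=\rho^{-1}(x-J_{M,\rho}(x-\rho Ax))$. If $v\in Fz$ and $0\le h\le\rho$, then*
$$\|x-hw-z\|^2\le\|x-z\|^2-2h\langle v,J(x-z)\rangle+C\rho^2(\|w\|+\|v\|)^2.$$

*Proof.* We may assume $a=x-z\ne0$. Put $m=w-v-(Ax-Az)$. Since $w-Ax\in M(x-\rho w)$, locality gives $m(a-\rho w)\ge0$. Therefore $|a|\le\rho|w|$ on $D=\{ma<0\}$, and
$$c:=\|1_Da\|\le\min(\|a\|,\rho\|w\|).$$
With $\Phi=\int(Ax-Az)j_p(a)$, inequality (3.2) and the inequalities of Hölder and Young yield
$$\begin{aligned}\int(w-v)j_p(a)&\ge\Phi-\int_D|m||a|^{p-1}\\&\ge\Phi-\|w-v\|c^{p-1}-Kc^p-(C\Phi)^{1/p}c^{p-1}\\&\ge-\|w-v\|c^{p-1}-Cc^p.\end{aligned}$$
Division by $\|a\|^{p-2}$ gives $\langle w-v,Ja\rangle\ge-C\rho(\|w\|+\|v\|)^2$. Now apply Lemma 2.1 to $a-hw$. ∎

The following comparison uses two independent time variables, an idea familiar from the generation theory of nonlinear semigroups [10].

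**Lemma 3.5.** *For $l\le k<m$, suppose that $0<h_k\le\rho_k\le1$ and*
$$y_k=J_{M,\rho_k}(x_k-\rho_kAx_k),\qquad w_k=\frac{x_k-y_k}{\rho_k},\qquad x_{k+1}=x_k-h_kw_k+e_k.$$
*If $\|w_k\|\le b$ for these $k$, then, with all sums taken over $l\le k<m$,*
$$\Big\|x_m-S\Big(\sum h_k\Big)y_l\Big\|\le Cb\Big(\sum\rho_k^2\Big)^{1/2}+C\sum\|e_k\|.$$

*Proof.* Since $w_k+Ay_k-Ax_k\in Fy_k$, we have
$$d(y_k)\le2\|w_k\|.\tag{3.8}$$
Thus $y(t)=S(t)y_l$ is $2b$-Lipschitz. Put $\phi_k(t)=\|x_k-y(t)\|^2$. Lemma 3.4, with $z=y(t)$ and $v=-y'(t)$, gives, for almost every $t$,
$$\|x_k-h_kw_k-y(t)\|^2\le\phi_k(t)-h_k\phi_k'(t)+Cb^2\rho_k^2.\tag{3.9}$$

Let $\tau=(\sum\rho_k^2)^{1/2}$. The probability density $\chi(s)=s^2e^{-s/\tau}/(2\tau^3)$ on $(0,\infty)$ has second moment $12\tau^2$. For $h>0$ and $\xi=s/(s+h)$,
$$\frac{\chi(s)+h\chi'(s)}{\chi(s+h)}=e^{h/\tau}\big(2\xi-(1+h/\tau)\xi^2\big)\le\frac{e^{h/\tau}}{1+h/\tau}\le e^{h^2/(2\tau^2)}.\tag{3.10}$$
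Put $t_k=\sum_{l\le i<k}h_i$ and
$$\Psi_k=\Big(\int_0^\infty\phi_k(t_k+s)\chi(s)\,ds\Big)^{1/2}.$$
Integrate (3.9) at $t=t_{k+1}+s$ against $\chi(s)$, and integrate by parts. The boundary terms vanish. By (3.10) and Minkowski's inequality,
$$\Psi_{k+1}\le e^{h_k^2/(4\tau^2)}\big(\Psi_k^2+Cb^2\rho_k^2\big)^{1/2}+\|e_k\|.$$
Induction yields
$$\Psi_m\le e^{1/4}\Big[(\Psi_l^2+Cb^2\tau^2)^{1/2}+\sum\|e_k\|\Big].$$
Finally, $\|x_l-y_l\|\le b\tau$ and the Lipschitz bound for $y$ give $\Psi_l\le Cb\tau$ and $\|x_m-y(t_m)\|\le\Psi_m+Cb\tau$. ∎

We now come to the convergence theorem.

**Theorem 3.6.** *Let $E$ be a real $L^p$ space with $2<p<\infty$. Let $A:E\to E$ be Lipschitz and accretive, let $M$ be local, and assume $\Omega=(A+M)^{-1}(0)\ne\emptyset$. Let $f:E\to E$ be a contraction with coefficient $\alpha\in[0,1)$. Suppose that $\alpha_n,\gamma_n,\rho_n>0$ and $\beta_n\ge0$ satisfy:*

- **(C1)** $\alpha_n+\beta_n+\gamma_n=1$ *and* $\limsup\beta_n<1$;
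- **(C2)** $\sum\alpha_n=\infty$;
- **(C3)** $\rho_{n+1}/\rho_n\to1$ *and* $\rho_{n+1}/\alpha_{n+1}-\rho_n/\alpha_n=O(\rho_n)$;
- **(C4)** $\alpha_n/\rho_n\to0$ *and* $\rho_n^{2p}/\alpha_n\to0$.

*Then the iterates (1.4) converge in norm to the unique point $q$ with $q=Q_\Omega f(q)$. Moreover,*
$$\operatorname{dist}\big(0,(A+M)y_n\big)=O\big((\alpha_n/\rho_n)^\sigma\big).$$

*Proof.* Replacing $A,M,\rho_n$ by $A/L,M/L,L\rho_n$, we may assume that $A$ is 1-Lipschitz. The set $\Omega$ is the fixed point set of $G=(I+F)^{-1}$, so $Q_\Omega$ exists. The contraction $Q_\Omega f$ has a unique fixed point $q$. Put
$$w_n=\frac{x_n-y_n}{\rho_n},\quad h_n=\gamma_n\rho_n,\quad e_n=\alpha_n(f(x_n)-x_n),\quad T_n=\frac{\rho_n}{\alpha_n}.$$
Then $x_{n+1}=x_n-h_nw_n+e_n$. Condition (C4) gives $\rho_n\to0$, $\alpha_n\to0$, $T_n\to\infty$ and
$$\rho_nT_n^{1-2\sigma}=(\rho_n^{2p}/\alpha_n)^{1/(2p-1)}\to0.\tag{3.11}$$

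After discarding finitely many terms, there are constants $\gamma,c_0>0$ and $\kappa<1$ such that
$$\rho_n\le1,\quad\gamma_n\ge\gamma,\quad |T_{n+1}-T_n|\le c_0h_n,\quad 0<\kappa_n:=\frac{(1-\gamma_n)\rho_n}{\rho_{n+1}}\le\kappa.$$
The times $t_n=\sum_{k<n}h_k$ tend to infinity. In this proof, $C$ may also depend on the parameter sequences. Define
$$R_n=\max\Big\{1,\ \frac{2\|f(q)-q\|}{1-\alpha},\ \max_{k\le n}\|x_k-q\|\Big\}.$$
Then $\|f(x_k)-q\|\le\frac{1+\alpha}2R_n$ for $k\le n$.

*Step 1. We prove that $\|w_n\|=O(R_nT_n^{-\sigma})$.* Otherwise $\Lambda_n=T_n^\sigma\|w_n\|/R_n$ is unbounded. For the rest of this step, let $n\to\infty$ through the indices with $\Lambda_n=\max_{k\le n}\Lambda_k$. Write $b=\|w_n\|$, $T=T_n$ and $R=R_n$, so that $RT^{-\sigma}=o(b)$.

Consider the window
$$W=\{k\le n:\ t_n-t_k\le T/(4c_0)\}.$$
Since $T\le T_1+c_0t_n$, we have $\min W\to\infty$. For $k\in W$, we have $|T_k-T|\le T/4$, and therefore
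$$\|w_k\|\le2b,\qquad\|e_k\|\le Ch_kR/T.\tag{3.12}$$
By (3.11), $\bar\rho=\max_{k\in W}\rho_k$ satisfies $\bar\rho\,T^{1-2\sigma}\to0$.

*(a) The net displacement near time $t_n$ is small.* Let $N$ be the largest integer with $2^{N-1}\le T/(4c_0)$. For $0\le j\le N$, let $m_j$ be the largest index with $t_n-t_{m_j}\ge2^{j-2}$. Then $t_n-t_{m_j}=2^{j-2}+o(1)$ uniformly in $j$. For large $n$, all $m_j$ lie in $W$, and
$$\tau_j:=t_{m_{j-1}}-t_{m_j}\in[2^{j-4},2^{j-2}]\qquad(1\le j\le N).$$
Define
$$z_N=q,\qquad z_{j-1}=S(\tau_j)y_{m_j},\qquad\Delta_j=\|y_{m_j}-z_j\|.$$
Lemma 3.5, (3.12) and $\|x_k-y_k\|\le2b\bar\rho$ give, for $j<N$,
$$\Delta_j\le C\big(b(2^j\bar\rho)^{1/2}+2^jR/T\big).$$
This also holds for $j=N$, because $\Delta_N\le R+2b\bar\rho$ and $2^N$ is comparable to $T$.

Theorem 3.3 gives $d(z_{j-1})\le d(z_j)+C2^{-j\sigma}\Delta_j$. Since $d(z_N)=0$ and $\sigma<1/2$, summation yields
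$$d(z_0)+\Delta_0\le C\sum_{j=0}^N2^{-j\sigma}\Delta_j\le C\big(b(\bar\rho\,T^{1-2\sigma})^{1/2}+RT^{-\sigma}\big)=o(b).$$
Put $m=m_0$ and $\tau=t_n-t_m$, so that $\tau\to1/4$. Another application of Lemma 3.5 shows that
$$\|x_n-x_m\|\le\|x_n-S(\tau)y_m\|+2\Delta_0+\tau d(z_0)+\|y_m-x_m\|=o(b).$$
By (3.12), $\sum_{k=m}^{n-1}\|e_k\|=o(b)$. Consequently,
$$\Big\|\sum_{k=m}^{n-1}h_kw_k\Big\|=o(b),\qquad\sum_{k=m}^{n-1}\|x_{k+1}-x_k\|\le\frac b2+o(b).\tag{3.13}$$

*(b) Locality prevents this much cancellation.* Put $a_k=Ax_{k+1}-Ax_k$. We have $w_k-Ax_k\in My_k$ and
$$y_{k+1}-y_k=\rho_{k+1}\big(\kappa_kw_k+e_k/\rho_{k+1}-w_{k+1}\big).$$
By locality, $w_{k+1}$ lies pointwise between $w_k+a_k$ and $\kappa_kw_k+e_k/\rho_{k+1}$. Define the functions
$$\Gamma=\sum_{k=m}^{n-1}|a_k|,\qquad H=\frac1{1-\kappa}\max_{m\le k<n}\frac{|e_k|}{\rho_{k+1}}.$$
By (3.13), $\|\Gamma\|\le b/2+o(b)$. The mapping $g=f-I$ is 2-Lipschitz, and
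$$H\le\frac CT\Big(|g(x_m)|+\sum_{k=m}^{n-1}|g(x_{k+1})-g(x_k)|\Big).$$
Hence $\|H\|\le C(R+b)/T=o(b)$.

At a point where $w_n>\Gamma+H$, we claim that
$$w_k\ge w_n-\sum_{i=k}^{n-1}|a_i|\qquad(m\le k\le n).$$
Suppose this holds at $k+1$, so that $w_{k+1}>H$. Then either $w_{k+1}\le w_k+a_k$, or
$$w_{k+1}\le\kappa_kw_k+(1-\kappa)H<\kappa_kw_k+(1-\kappa)w_{k+1}.$$
The second alternative forces $w_k>w_{k+1}$. In both cases the claim holds at $k$, so it follows by backward induction.

The same argument applies with the signs reversed. Therefore, almost everywhere,
$$|w_n|\le\Gamma+H+\frac1\tau\Big|\sum_{k=m}^{n-1}h_kw_k\Big|.$$
Taking norms and using (3.13) gives $b\le b/2+o(b)$, a contradiction.

*Step 2. We prove that $\{x_n\}$ is bounded.* Put $\tilde x_n=x_n-h_nw_n/(1-\alpha_n)$, so that $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\tilde x_n$. Note that $h_n/(1-\alpha_n)\le\rho_n$, and that $\rho_n^2T_n^{-2\sigma}=o(\alpha_n)$ by (3.11). Lemma 3.4 and Step 1 give
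$$\|\tilde x_n-q\|^2\le\|x_n-q\|^2+o(\alpha_n)R_n^2.\tag{3.14}$$
By convexity, for all large $n$,
$$\|x_{n+1}-q\|^2\le\Big(\alpha_n\frac{(1+\alpha)^2}4+1-\alpha_n+o(\alpha_n)\Big)R_n^2\le R_n^2.$$
Thus $\{R_n\}$ is bounded. Step 1 and (3.8) now give the asserted residual estimate.

*Step 3. We prove that $\limsup\langle f(q)-q,J(x_n-q)\rangle\le0$.* If $v\in Fy_n$, then $y_n=G(y_n+v)$. Hence $\|y_n-Gy_n\|\le d(y_n)\to0$. Since $x_n-y_n\to0$, we also have $x_n-Gx_n\to0$. Apply Lemma 2.3 with $u=f(q)$.

*Step 4. We prove that $x_n\to q$.* By Lemma 2.1, convexity and (3.14),
$$\begin{aligned}\|x_{n+1}-q\|^2&\le\|\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(\tilde x_n-q)\|^2+2\alpha_n\langle f(q)-q,J(x_{n+1}-q)\rangle\\&\le\big(1-(1-\alpha^2)\alpha_n\big)\|x_n-q\|^2+2\alpha_n\langle f(q)-q,J(x_{n+1}-q)\rangle+o(\alpha_n).\end{aligned}$$
Step 3, (C2) and Lemma 2.2 finish the proof. ∎

To show that the exponents are exact, we construct an accretive operator whose spectrum is very close to the imaginary axis.

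**Lemma 3.7.** *There is an accretive operator $A_0$ on $L^p(\mathbb R)$, given by convolution with a finite real measure, whose symbol satisfies*
$$m_0(\xi)=i\varepsilon\xi+O(|\xi|^{p'+1})\qquad(\xi\to0)$$
*for some $\varepsilon>0$.*

*Proof.* Put $r=p'$ and $\beta=r-1\in(0,1)$. We construct an operator on $L^r(\mathbb R)$ and take its adjoint.

*Step 1. A kernel with nonnegative potential.* Let $k_0(s)=1/\beta$ for $|s|<1$ and $k_0(s)=-|s|^{-r}$ for $|s|>1$. Then $\int k_0=0$. Choose a real function $\chi\in C_c^\infty(\mathbb R)$ with $\chi(1)=\chi'(1)=0$ and $\chi''(1)=1$, and let $k_1=\chi''1_{(1,\infty)}$. Define
$$U_i(t)=\int k_i(s)|s-t|^{\beta-1}\,ds\qquad(i=0,1).$$
The function $k_1$ is bounded and compactly supported, and $\int k_1=\int sk_1=0$. Hence $|U_1(t)|\le C(1+|t|)^{\beta-3}$.

The substitution $s\mapsto1/s$ in the tails of $k_0$ gives
$$U_0(t)=\frac1\beta\int_{-1}^1|s-t|^{\beta-1}\,ds-\int_{-1}^1|1-st|^{\beta-1}\,ds.$$
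For $|s|,|t|\le1$ we have $|1-st|\ge|s-t|$. Thus $U_0\ge(1/\beta-1)2^\beta$ on $[-1,1]$. For $|t|=1/x>1$,
$$\beta^2|t|^{-\beta}U_0(t)=(1+x)^\beta(1-\beta x)-(1-x)^\beta(1+\beta x).$$
The right side vanishes at $x=0$, and its derivative is
$$\beta(1+\beta)x\big[(1-x)^{\beta-1}-(1+x)^{\beta-1}\big]\ge x^2/C.$$
Therefore $U_0(t)\ge(1+|t|)^{\beta-3}/C$ on $\mathbb R$.

For small $\varepsilon>0$, the kernel $k=k_0+\varepsilon k_1$ consequently satisfies
$$\int k=0,\qquad\int k(s)|s-t|^{r-2}\,ds\ge0\quad(t\in\mathbb R),\tag{3.15}$$
and $0\le\nu(s):=-k''(s)\le C|s|^{-r-2}$ for $|s|>1$.

*Step 2. The accretive operator.* Let $g'$ be locally absolutely continuous, with at most linear growth. Since $1+1/\beta=p$, two integrations by parts give
$$\int kg''=\int_{|s|>1}\nu(s)\big(g(\operatorname{sgn}s)-g(s)\big)\,ds+(p-\varepsilon)g'(1)-p\,g'(-1).\tag{3.16}$$
For $u\in L^r(\mathbb R)$, put
$$\ell_x(s)=\frac{1-s}2u(x-1)+\frac{1+s}2u(x+1),\qquad g_x(s)=|\ell_x(s)|^r.$$
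The function $g_x''$ is a nonnegative multiple of $|s-t|^{r-2}$ for some $t$. By (3.15), the expression (3.16) is nonnegative for $g=g_x$.

Since $\int g_x(\pm1)\,dx=\int|u(x+s)|^r\,dx$, convexity of $|\cdot|^r$ gives
$$\int\big(g_x(\operatorname{sgn}s)-g_x(s)\big)\,dx\le r\int j_r(u(x+s))\big(u(x+s)-\ell_x(s)\big)\,dx.$$
Integrating (3.16) over $x$ therefore yields $\int Bu\,j_r(u)\ge0$, where
$$\begin{aligned}Bu(y)={}&\int_{|s|>1}\nu(s)\big(u(y)-\ell_{y-s}(s)\big)\,ds\\&+\frac{p-\varepsilon}2\big(u(y)-u(y-2)\big)+\frac p2\big(u(y)-u(y+2)\big).\end{aligned}$$
Because $\int_{|s|>1}|s|\nu(s)\,ds<\infty$, the operator $B$ is convolution with a finite real measure.

*Step 3. The symbol.* The symbol of $B$ is
$$m(\xi)=\int_{|s|>1}\nu(s)\big[1-e^{-i\xi s}(\cos\xi+is\sin\xi)\big]\,ds+\frac{p-\varepsilon}2(1-e^{-2i\xi})+\frac p2(1-e^{2i\xi}).$$
For $|\xi|\le1\le|s|$, the square bracket equals
$$\tfrac12\xi^2(1-s^2)+O\big(\min(|\xi s|^2,|\xi s|^3)\big).$$
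Since $1<r<2$, the error integrates to $O(|\xi|^{r+1})$. The total coefficient of $\xi^2$ is the right side of (3.16) for $g=s^2/2$, and so equals $\int k=0$. Thus $m(\xi)=-i\varepsilon\xi+O(|\xi|^{r+1})$. The operator $A_0=B^*$ is accretive on $L^p(\mathbb R)$ and has symbol $m(-\xi)$. ∎

**Theorem 3.8.** *Let $E=L^p(\mathbb R)$, $2<p<\infty$.*

1. *The exponent $\sigma$ in Theorem 3.3 cannot be increased, even for linear $A$ and $M=0$.*
2. *Let $\alpha_n=\alpha_1n^{-\eta}$ and $\rho_n=\rho_1n^{-\theta}$, where $\alpha_1,\eta\in(0,1)$ and $\rho_1,\theta>0$. Let $\beta_n\ge0$ and $\gamma_n>0$ satisfy (C1). The iterates (1.4) converge in norm to a point of $\Omega$ for all $A,M,f$ as in Theorem 3.6 and all $x_1$ if and only if*
$$\frac\eta{2p}<\theta<\eta.$$
*If $\theta\le\eta/(2p)$, they can be unbounded with $A$ linear, $M=0$ and $f=0$.*

*Proof.* The norm of a convolution operator on complex $L^p(\mathbb R)$ is at least the supremum of the modulus of its symbol. By (3.3), a real operator has the same norm on the real and complex spaces.

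(1) Evaluating at $\xi=t^{-\sigma}$ gives $\|A_0e^{-tA_0}\|\ge t^{-\sigma}/C$ for large $t$.

(2) If $\eta/(2p)<\theta<\eta$, conditions (C2)–(C4) hold, and Theorem 3.6 applies.

Suppose $\theta\ge\eta$. Take $A=I$, $M=0$, $f\equiv u\ne0$ and $x_1=0$. Then $\Omega=\{0\}$ and $x_n=s_nu$, where
$$s_{n+1}-s_n=\alpha_n(1-s_n)-\gamma_n\rho_ns_n.$$
If $s_n\to0$, the right side is eventually at least $\alpha_n/2$. This contradicts $\sum\alpha_n=\infty$.

Suppose $\theta\le\eta/(2p)$. Take $A=LA_0$, $M=0$ and $f=0$, with $L>0$ to be chosen. Then $x_{n+1}=\Pi_nx_1$, where
$$\Pi_n=\prod_{k=1}^n(1-\alpha_k)(I-g_kA_0),\qquad g_k=\frac{L\gamma_k\rho_k}{1-\alpha_k}.$$
The positive constants $c_i$ below are independent of $L$ and $n$. For $k\le n$, we have $g_k\ge g:=c_1Ln^{-\theta}$. For small $\xi>0$, Lemma 3.7 gives
$$|m_0(\xi)|^2\ge2c_2\xi^2,\qquad2\operatorname{Re}m_0(\xi)\le c_3\xi^{p'+1}.$$
Choose $\xi=(c_2g/c_3)^{p-1}$, which tends to zero as $n\to\infty$. Since $(p-1)(p'-1)=1$, for large $n$ and all $k\le n$ we obtain
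$$|1-g_km_0(\xi)|^2\ge1+g_k\xi^2(2c_2g_k-c_2g)\ge1+c_2g^2\xi^2=1+c_4L^{2p}n^{-2p\theta}.$$
As $2p\theta\le\eta$, it follows that
$$\log\|\Pi_n\|\ge\frac n2\log\big(1+c_4L^{2p}n^{-\eta}\big)-c_5n^{1-\eta}.$$
For $L$ large, this tends to infinity. The uniform boundedness principle supplies an $x_1$ with an unbounded orbit. ∎

**Remark 3.9.**

1. The operator $A_0$ is not inverse-strongly accretive. Indeed, its symbol shows that $\|I-\rho A_0\|>1$ for every $\rho>0$.
2. In the Euclidean plane, replace $A_0$ by rotation through a right angle. The same computation, with $|1-ig_k|^2=1+g_k^2$, gives unbounded iterates whenever $\theta\le\eta/2$. By contrast, the critical value in $L^p(\mathbb R)$ tends to $\eta/4$ as $p\downarrow2$.
3. Theorem 3.3 fails for general $m$-accretive $M$, as the translation semigroup on $L^p$ of the circle shows. We do not know whether locality is needed in Theorem 3.6.

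## 4. Applications

### 4.1. Application to Convex Feasibility Problems

The feasibility problem of [13] asks for a common zero of sums $A_i+M_i$ with inverse-strongly accretive $A_i$. We can add a constraint $Ax=0$ in which $A$ is only Lipschitz and accretive. The operators $M_i$ need not be local.

**Theorem 4.1.** *Let $A:E\to E$ be Lipschitz and accretive. For $1\le i\le N$, let $A_i:E\to E$ be $\lambda_i$-inverse-strongly accretive and $M_i$ be $m$-accretive. Choose $0<r_i\le2\lambda_i/(p-1)$ and put $G_i=J_{M_i,r_i}(I-r_iA_i)$. Assume*
$$\Omega=A^{-1}(0)\cap\bigcap_{i=1}^N(A_i+M_i)^{-1}(0)\ne\emptyset.$$
*If $f$ and the parameters are as in Theorem 3.6, then the iterates*
$$y_n=x_n-\rho_n\Big(Ax_n+\sum_{i=1}^N(x_n-G_ix_n)\Big),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n$$
*converge in norm to $q=Q_\Omega f(q)$.*

*Proof.* By Lemma 2.1, each $G_i$ is nonexpansive. Its fixed point set is $(A_i+M_i)^{-1}(0)$. Hence $\tilde A=A+\sum_i(I-G_i)$ is Lipschitz and accretive, and vanishes on $\Omega$.

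Conversely, suppose $\tilde Ax=0$, and take $z\in\Omega$. Each summand has nonnegative pairing with $J(x-z)$, so all these pairings vanish. Thus
$$\langle G_ix-z,J(x-z)\rangle=\|x-z\|^2,\qquad\|G_ix-z\|\le\|x-z\|.$$
Strict convexity gives $G_ix=x$ for every $i$, and then $Ax=0$. Therefore $\tilde A^{-1}(0)=\Omega$. Apply Theorem 3.6 to $\tilde A$ and $M=0$. ∎

### 4.2. Application to Pseudocontractive Mappings

A mapping $G$ is *pseudocontractive* if $I-G$ is accretive. For mappings defined on all of $E$, and under the regularity conditions below, we can weaken the requirement $\lambda_n=o(\varepsilon_n)$ of [6] to $\lambda_n^{2p-1}=o(\varepsilon_n)$.

**Theorem 4.2.** *Let $G:E\to E$ be a Lipschitz pseudocontraction with fixed point set $\Omega\ne\emptyset$, and let $u\in E$. Suppose that $\lambda_n,\varepsilon_n\in(0,1)$ satisfy*
$$\varepsilon_n\to0,\quad\frac{\lambda_n^{2p-1}}{\varepsilon_n}\to0,\quad\sum\lambda_n\varepsilon_n=\infty,\quad\frac{\lambda_{n+1}}{\lambda_n}\to1,\quad\frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}=O(\lambda_n).$$
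*Then the iterates*
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nGx_n-\lambda_n\varepsilon_n(x_n-u)$$
*converge in norm to $Q_\Omega u$.*

*Proof.* This is (1.4) with $A=I-G$, $M=0$, $f\equiv u$ and
$$\alpha_n=\lambda_n\varepsilon_n,\qquad\beta_n=0,\qquad\gamma_n=1-\alpha_n,\qquad\rho_n=\frac{\lambda_n}{1-\alpha_n}.$$
Since $\rho_n/\lambda_n\to1$ and $\rho_n/\alpha_n=1/\varepsilon_n+\rho_n$, conditions (C1)–(C4) hold. Apply Theorem 3.6. ∎
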